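\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}

\title{Planned Serial Dictatorship: A Randomized Strategyproof Mechanism with an Envy Bound for General Hereditary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many two-sided markets restrict the numbers of students that colleges may jointly admit. If these restrictions are only known to be hereditary (closed downward), strategyproofness, fairness and weak nonwastefulness are incompatible. The Multi-Stage Generalized Deferred Acceptance mechanism (MS-GDA) of Kimura et al.\ relaxes fairness to fairness relative to a master-list, and it can leave almost every student with justified envy. We give a randomized mechanism for arbitrary hereditary constraints that is feasible and strategyproof for every outcome of its random choices. Suppose there are $n$ students and $m$ colleges. At every preference profile, with probability at least $1-\delta$, its matching is weakly nonwasteful, is fair relative to the master-list, and leaves only $O(m^3\log(2m)\,3^{\log^* n}/\delta)$ students with justified envy. Given a feasibility oracle, it runs in time polynomial in $n$, $m$ and $1/\delta$. For fixed $m\ge4$ and $1/n\le\delta\le1/314$, the envy bound is optimal up to a factor $O(3^{\log^* n})$. Some chance of waste is unavoidable: for even $m\ge6$, a mechanism that is strategyproof and weakly nonwasteful for every outcome of its random choices leaves at least $n-\lceil 2n/m\rceil$ students with justified envy in the worst case.
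\end{abstract}

\section{Introduction}
Centralized matching is used to place students in schools and doctors in hospitals, often under limits that involve several institutions at once. Regional caps and shared budgets are typical cases. Such limits are \emph{hereditary}: lowering the enrollment of a college never destroys feasibility \citep{goto,kamada}. A designer would like the matching to be fair, meaning that nobody has justified envy, and weakly nonwasteful, meaning that no college is denied to a student when a seat could simply be added for her. When the feasible enrollment vectors also form an M$^\natural$-convex set, the Generalized Deferred Acceptance mechanism (GDA) meets both goals and is strategyproof \citep{kty,kimura}. For general hereditary constraints, no strategyproof mechanism meets both \citep{cho22}.

\citet{kimura} respond with Multi-Stage GDA (MS-GDA). They prove that under every hereditary constraint it is strategyproof, weakly nonwasteful and ML-fair, which means that justified envy points only toward students placed earlier in a master-list. Their experiments show that few students are envious when the constraints are close to M$^\natural$-convex. Their theorems, however, do not bound the number of envious students, and Serial Dictatorship (SD) has the same three properties.

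Later work studies quantitative relaxations of fairness. \citet{cho24} bound the number of peers that each student envies. One of their two strategyproof mechanisms is SD with an optimized master-list, for which this number can be $n-1$. The other attains any prescribed bound, with an efficiency guarantee below weak nonwastefulness. \citet{wakasugi} bound the envy that each student receives and determine which levels of nonwastefulness are compatible with such a bound; their main results concern existence and computation rather than incentives. \citet{menunet} learn strategyproof mechanisms and measure envy and waste empirically. We know of no earlier strategyproof mechanism for all hereditary constraints that combines weak nonwastefulness with $o(n)$ envious students, even with high probability and a fixed number of colleges.

We construct such a mechanism. It computes admission cutoffs and a vector of reserved seats that are unlikely to depend on any single report, and then lets students choose in master-list order. We call this Planned Serial Dictatorship (PSD). For any $\delta\in(0,1)$, PSD is always weakly nonwasteful and ML-fair, and it always leaves at most
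\[
k=O\bigl(m^3\log(2m)\,3^{\log^* n}/\delta\bigr)
\]
students envious. Here $\log^*$ is the iterated logarithm, so $k$ barely depends on $n$. At each profile, the probability that some student can manipulate PSD is at most $\delta$. Our main result (Theorem~\ref{thm:main}) concerns a cross-checked version, C-PSD. It is feasible and strategyproof for every outcome of its random choices, and at each profile it agrees with PSD with probability at least $1-\delta$.

Two lower bounds explain the form of this result. First, for even $m\ge 6$, every deterministic, strategyproof and weakly nonwasteful mechanism leaves at least $n-\lceil2n/m\rceil$ students envious at one fixed profile of one market (Theorem~\ref{thm:dictator}). This covers MS-GDA and every lottery over such mechanisms. Second, with four colleges and $1/n\le\delta\le1/314$, any guarantee like that of PSD or C-PSD needs $k\ge1/(314\delta)$ (Theorem~\ref{thm:lower}).

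The improvement has limits. Our bound is informative only when $n$ is much larger than $m^3/\delta$, and its constant is large. In the exceptional event, C-PSD may leave everybody unmatched. Also, \citet{kimura} show that MS-GDA lies on a Pareto frontier defined by contract weights, and we make no such claim for our mechanisms.

Several of our tools come from other areas. Randomized estimates that no single agent can move are due to \citet{goldberg}, and cross-checking them to obtain exact strategyproofness is due to \citet{ha}. \citet{kannan} use insensitive cutoffs to obtain approximate truthfulness and approximate stability under ordinary maximum quotas. Rerunning deferred acceptance with decreasing quotas appears in \citet{fragiadakis}. Lemma~\ref{lem:draw} adapts the rounding of \citet{ckr} and its analysis by \citet{frt}, and Lemma~\ref{lem:search} adapts a recursion from differential privacy \citep{beimel,bun}. What we add is a planning procedure that certifies exact weak nonwastefulness under an arbitrary hereditary constraint, the bound on envy, and the lower bounds.

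\section{Model}
A market consists of the following elements.
\begin{itemize}
\item A set $S$ of $n$ students, a set $C$ of $m$ colleges, and a set $X\subseteq S\times C$ of contracts.
\item For each college $c$, a strict order $\succ_c$ on the students $s$ with $(s,c)\in X$.
\item For each student $s$, a list of her acceptable colleges, best first, taken from those with $(s,c)\in X$. We write $P$ for the profile of lists.
\item A set $F\subseteq\mathbf Z_+^C$ of feasible enrollment vectors.
\end{itemize}
Only $P$ is private. Two profiles are \emph{neighbors} if they differ in at most one list, and $P^{-s}$ is the neighbor of $P$ in which the list of $s$ is empty.

A \emph{matching} $Y\subseteq X$ gives each student at most one college, which must be on her list. Its enrollment vector is $\nu(Y)$, and $Y$ is \emph{feasible} if $\nu(Y)\in F$. We write $e_c$ for the unit vector of $c$, $|\nu|$ for $\sum_c\nu_c$, $\nu\vee\nu'$ for the coordinatewise maximum, and $x^+$ for $\max\{x,0\}$.

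\begin{definition}[heredity]
$F$ is \emph{hereditary} if $0\in F$ and $0\le\nu'\le\nu\in F$ implies $\nu'\in F$. College $c$ is \emph{blocked} at $\nu\in F$ if $\nu+e_c\notin F$.
\end{definition}
Heredity is our only assumption on $F$. It implies that a college blocked at $\nu$ is blocked at every larger feasible vector.

\begin{definition}[weak nonwastefulness]
A feasible matching $Y$ is \emph{weakly nonwasteful} if every acceptable college that a student prefers to her assignment is blocked at $\nu(Y)$.
\end{definition}

\begin{definition}[fairness]
In $Y$, student $s$ has \emph{justified envy} toward $s'$ if $s'$ holds a college $c$ that is acceptable to $s$, $s$ prefers $c$ to her assignment, and $s\succ_c s'$. We then call $s$ \emph{envious}. The matching is \emph{fair} if nobody is envious. Given an order of $S$ called the master-list, it is \emph{ML-fair} if justified envy always points toward an earlier student. It is \emph{ER-$k$} if no student is the object of justified envy from more than $k$ students.
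\end{definition}
The term ER-$k$ follows \citet{wakasugi}. A matching with at most $k$ envious students is ER-$k$.

\begin{definition}[strategyproofness]
A deterministic mechanism maps profiles to feasible matchings. It is \emph{strategyproof} if no student, at any profile, obtains an assignment she prefers by changing her list. A randomized mechanism samples a \emph{seed}, independently of the reports, and runs a deterministic mechanism determined by the seed. It is \emph{universally strategyproof} if this deterministic mechanism is strategyproof for every seed.
\end{definition}

The next family of markets serves both for illustration and for the lower bounds. It extends a two-student market of \citet[Theorem~4.2]{cho24}.

\begin{example}\label{ex:regions}
There are $r$ regions, and $X=S\times C$. Region $j$ has a large college $a_j$ with $n$ seats and a small college $b_j$ with $K\ge1$ seats. A vector is feasible if it respects these capacities and places students in at most one region.
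\end{example}
In this market, suppose that some list is nonempty and that $Y$ is weakly nonwasteful. Then $Y$ uses exactly one region $j$, and every student who lists $a_j$ receives $a_j$ or a college she prefers. We use this observation repeatedly.

For a small instance, let $n=6$ and $r=K=2$. Everybody reports $b_1a_1$, the master-list is $s_1,\dots,s_6$, and all colleges rank the students in the reverse order. SD gives $b_1$ to $s_1$ and $s_2$, so the other four students are envious.

\section{Existing Mechanisms}
\subsection{Deferred Acceptance (DA)}
We use DA \citep{gale} with cutoffs $t\in\{0,\dots,n\}^C$ and quotas $q\in\{0,\dots,n\}^C$. Student $s$ is \emph{eligible} at $c$ if she is among the first $t_c$ students of $\succ_c$. A cutoff or quota equal to $n$ imposes no restriction.

At every moment, each student applies to the best college on her list that has not rejected her, if there is one. College $c$ may reject an applicant if she is ineligible, or if it ranks at least $q_c$ of its current applicants above her. Rejections are made one at a time until none is possible. The set $F$ plays no role here. The next two lemmas are versions of standard facts \citep[cf.][]{mcvitie}, and we prove them for completeness.

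\begin{lemma}\label{lem:order}
The outcome of DA does not depend on the order of rejections.
\end{lemma}
\begin{proof}
First note that once $c$ has $q_c$ applicants above an eligible student, this remains true. Indeed, an applicant above her is eligible, and so is rejected only when $q_c$ still better applicants stay.

Let $R$ be the set of contracts rejected in one complete run. Suppose a second run rejects a contract outside $R$, and let $(s,c)$ be the first such contract. Then $s$ applies to $c$ at the end of the first run, so she is eligible. Hence $q_c$ students above her apply to $c$ when the second run rejects her. At the end of the first run, each of them either applies to $c$ or has been rejected by $c$. If none has been rejected, $c$ has $q_c$ applicants above $s$ at that point. If one has, the same follows from the first paragraph. So the first run could still reject $s$, a contradiction. By symmetry, all complete runs reject the same contracts.
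\end{proof}

Let $D(t,q,P)$ be the enrollment vector of the outcome.

\begin{lemma}\label{lem:da}
\begin{enumerate}
\item[(a)] Each coordinate of $D(t,q,P)$ changes by at most one between neighbors.
\item[(b)] If $t_c$ or $q_c$ is lowered by one, then $D_c$ falls by zero or one, no other coordinate falls, and $|D|$ does not rise.
\item[(c)] If $q_c$ is lowered to $x$, then $D_c$ becomes $\min\{D_c,x\}$. If $x\ge D_c$, the whole vector is unchanged.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that at some moment, with one student set aside, all applications are eligible and their vector $z$ satisfies $z\le q$. If that student applies nowhere, or is eligible at a college with a free seat, the run ends. Otherwise, reject her if she is ineligible, and reject the worst applicant of her college if she is eligible. The same situation then recurs with the same $z$. So the final vector is $z$ or $z+e_{c'}$ for some $c'$.

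For (a), the rejections of a complete run at $P^{-s}$ are also allowed at $P$. After making them, we are in the above situation with $z=D(t,q,P^{-s})$, whatever $s$ reports. Lemma~\ref{lem:order} gives the claim.

For (b), the rejections of a complete run under the old parameters remain allowed. If the old outcome respects the new parameters, nothing changes. Otherwise, setting aside the worst student at $c$ gives the above situation with $z=D-e_c$. Part (c) follows by lowering the quota one unit at a time in this argument.
\end{proof}

\subsection{Multi-Stage Generalized Deferred Acceptance (MS-GDA)}
In each stage, MS-GDA picks a number $d$ such that the residual feasible vectors of size at most $d$ form an M$^\natural$-convex set. It assigns the next $d$ students of the master-list by GDA and makes these assignments final. In the small instance of Example~\ref{ex:regions}, the first stage must have $d=1$, so $s_1$ takes a seat of $b_1$. Four students are again envious.

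\citet{kimura} prove that MS-GDA is strategyproof and weakly nonwasteful. We show that these two properties alone force envy on a large scale. We use the theorem of \citet{gibbard} and \citet{satterthwaite}: if a strategyproof rule maps all profiles of strict rankings of $r\ge3$ alternatives onto those alternatives, then it always selects the first choice of one fixed voter. See \citet{root} for other links between this theorem and constrained allocation.

\begin{theorem}\label{thm:dictator}
Consider Example~\ref{ex:regions} with $r\ge3$ and $K=1$, so that $m=2r$. There are college orders and a profile $P^*$ at which every deterministic, strategyproof and weakly nonwasteful mechanism leaves at least $n-\lceil n/r\rceil$ students with justified envy toward one student.
\end{theorem}
\begin{proof}
Split the students into groups $1,\dots,r$ of size at most $\lceil n/r\rceil$, and let $b_j$ rank group $j$ last. In $P^*$, a member of group $j$ lists $b_j$, then the other small colleges, and then the large colleges.

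Fix a mechanism as in the statement. Call a list \emph{complete} if it contains all large colleges, and \emph{plain} if it contains exactly those. A student with a complete list receives $a_j$ or $b_j$, where $j$ is the region in use.

\emph{Step 1: there is a dictator on plain profiles.} At a plain profile, all students receive the same large college. So the mechanism induces a strategyproof voting rule on $\{a_1,\dots,a_r\}$. If everybody lists only $a_j$, everybody receives it. Switch the students one at a time to plain lists headed by $a_j$. Each keeps $a_j$ by strategyproofness, so region $j$ stays in use. The rule is therefore onto, and it has a dictator $s^*$.

\emph{Step 2: if the other lists are complete and $s^*$ reports a plain list headed by $a_i$, she receives $a_i$.} Let $j$ be the region in use, and take the other students in turn. First switch the student to a complete list that begins with $a_jb_j$. She previously held one of these two colleges, so by strategyproofness she still does. Thus region $j$ is in use, and she receives $a_j$. Next switch her to a plain list headed by $a_j$; she keeps $a_j$. We end at a plain profile that uses region $j$, so $j=i$.

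\emph{Step 3: if the other lists are complete and $s^*$ ranks $b_j$ first, she receives $b_j$.} Choose $i\ne j$, and let $Q$ consist of $b_j$ followed by a plain list headed by $a_i$. By Step~2 and strategyproofness, reporting $Q$ against complete lists gives $s^*$ either $b_j$ or $a_i$.

Suppose first that the others report plain lists headed by $a_i$. If $s^*$ reports $b_j$ followed by a plain list headed by $a_j$, then Step~2 and strategyproofness show that region $j$ is used. Nobody else lists $b_j$, so she receives it by weak nonwastefulness. By strategyproofness she also receives $b_j$ when she reports $Q$.

Keep her report at $Q$ and take the other students in turn. First switch the student to a complete list that begins with $a_ib_i$. If region $i$ came into use, she would receive $a_i$ instead of $a_j$, a profitable deviation from her plain list. So region $j$ stays in use. Next switch her to an arbitrary complete list. If region $i$ came into use, she would receive $a_i$ or $b_i$, a profitable deviation from the intermediate list. So region $j$ again stays in use. Hence $Q$ secures $b_j$ against all complete lists. By strategyproofness, so does every list headed by $b_j$.

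Finally, let $j$ be the group of $s^*$. At $P^*$ she receives $b_j$, and everybody else receives $a_j$. Each student outside group $j$ has justified envy toward her.
\end{proof}

The profile $P^*$ does not depend on the mechanism. The bound therefore holds with probability one for every universally strategyproof mechanism that is always weakly nonwasteful. In particular, neither optimizing nor randomizing the master-list helps MS-GDA.

\section{New Mechanism: Planned Serial Dictatorship (PSD)}
We first explain how a plan is turned into a matching, and then how a plan is found.

\begin{definition}[plan]
A \emph{plan} $(t,u)$ consists of cutoffs $t$ and a vector $u\in F$ of reserved seats, such that $t_c=n$ for every college $c$ that is not blocked at $u$. The \emph{target} of a student is the best college on her list at which she is eligible, if there is one. Let $T_c$ be the number of students with target $c$. The plan has \emph{slack at most $g$} at $P$ if $u\le T$ and $|T|-|u|\le g$.
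\end{definition}

\begin{mechanism}[SD under a plan]\label{mech:sd}
Process the students in master-list order, and let $\nu$ be the enrollment vector of those assigned so far. Call $c$ \emph{open} if $(\nu+e_c)\vee u\in F$, and \emph{closed} otherwise. Give the next student the best open college on her list at which she is eligible. If there is none, leave her unmatched.
\end{mechanism}

In the small instance of Example~\ref{ex:regions}, reserve two seats of $b_1$ and three of $a_1$, set $t_{b_1}=3$, and impose no other cutoff. This plan has slack one. Mechanism~\ref{mech:sd} gives $b_1$ to $s_4$ and $s_5$, and only $s_6$ is envious.

\begin{lemma}\label{lem:sd}
If the plan has slack at most $g$, then Mechanism~\ref{mech:sd} returns a feasible, weakly nonwasteful and ML-fair matching with at most $mg$ envious students. Moreover, at every moment at most $g$ of the students still waiting have a closed target.
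\end{lemma}
\begin{proof}
The condition $\nu\vee u\in F$ holds throughout, which gives feasibility. By heredity, a closed college never reopens. If $\nu_c<u_c$, then $(\nu+e_c)\vee u=\nu\vee u$, so $c$ is open. Thus $\nu_c\ge u_c$ for every closed $c$.

At a given moment, let $W_c$ count the waiting students with target $c$. Only students with a target can be matched, so $|\nu|+|W|\le|T|$. If $c$ is open, then every processed student with target $c$ has received it, so $\nu_c+W_c\ge T_c\ge u_c$. Summing over all colleges gives
\[
|u|+\sum_{c\text{ closed}}W_c\;\le\;|\nu|+|W|\;\le\;|T|\;\le\;|u|+g .
\]
This proves the last claim. At the end $W=0$, so the bounds for open and closed colleges show that the final vector satisfies $\nu\ge u$.

Suppose $s$ prefers an acceptable college $c$ to her assignment. If she is ineligible at $c$, then $t_c<n$. So $c$ is blocked at $u$, and hence at the final $\nu$. If she is eligible, then $c$ was closed at her turn and is closed at the end, where $(\nu+e_c)\vee u=\nu+e_c$. In both cases $c$ is blocked, which proves weak nonwastefulness.

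Now let $s$ have justified envy toward $s'$ at $c$. Since $s'$ is eligible at $c$, so is $s$. Hence $c$ was closed at the turn of $s$, and $s'$ came earlier. This proves ML-fairness. It also shows that $s$ has a target and did not receive it. She was therefore waiting at the first moment when her target was closed. There are at most $g$ such students for each college, and at most $mg$ in total.
\end{proof}

It remains to find a plan of small slack that a single student is unlikely to affect. Our procedure consults the reports only through the following operation.

\begin{definition}[draw]
A \emph{cost function} on a finite set $Z$ assigns an integer $\kappa(z,P)\ge0$ to each candidate $z\in Z$ and profile $P$, and changes by at most one between neighbors. A \emph{draw} with integer parameter $\mu\ge5$ samples a uniform order of $Z$ and, independently, a uniform $\rho\in\{2,\dots,\mu\}$. It returns the first candidate of cost at most $\rho$. For $i\in\{0,1,2\}$, the draw is \emph{$i$-firm} at $P$ if the first candidate of cost at most $\rho+i$ has cost at most $\rho-i$.
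\end{definition}
We make a draw only when some candidate has cost zero at the current profile. Its result then exists and has cost at most $\mu$.

\begin{lemma}\label{lem:draw}
\begin{enumerate}
\item[(a)] Let a draw be $i$-firm at $P$, with $i\ge1$. At every neighbor of $P$, the same order and the same $\rho$ give the same result, and the draw is $(i-1)$-firm.
\item[(b)] If at most $N$ candidates have cost at most $\mu+2$ at $P$, then the draw fails to be $2$-firm at $P$ with probability at most $5\ln N/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $z$ be the result at $P$. At a neighbor, $z$ costs at most $\rho-(i-1)$, and every earlier candidate costs more than $\rho+(i-1)$.

For (b), let $A(x)$ count the candidates of cost at most $x$, so that $A(0)\ge1$. Given $\rho$, the failure probability is
\[
1-\frac{A(\rho-2)}{A(\rho+2)}\le\ln A(\rho+2)-\ln A(\rho-2).
\]
When we sum over $\rho$, each increment of $\ln A$ between $0$ and $\mu+2$ appears at most four times. The average is thus at most $4\ln N/(\mu-1)\le5\ln N/\mu$.
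\end{proof}

Choosing a cutoff by one draw among $n+1$ values would lose a factor $\ln n$. The next lemma reduces this loss. Call a cost function on $\{0,\dots,N-1\}$ \emph{unimodal} if, at every profile and for every integer $j\ge0$, the set $I_j=\{z\mid\kappa(z,P)\le j\}$ is a nonempty interval of integers. For $j<0$, this set is empty. Put $N_0=3$ and $N_{h+1}=2^{N_h}-1$.

\begin{lemma}\label{lem:search}
Let $\kappa$ be unimodal on $\{0,\dots,N-1\}$, where $N\le N_h$, and let $\lambda\ge5$ be an integer. A candidate of cost at most $2^{h+2}\lambda$ can be found by $2h+1$ draws with parameter $\lambda$. In each draw, at most three candidates have cost at most $\lambda+2$. The candidates and cost function of each draw are determined by the results of the earlier draws, and the output is the result of the last draw.
\end{lemma}
\begin{proof}
We prove the cost bound $E_h=2^h(3\lambda+2)-2\lambda-2\le2^{h+2}\lambda$ by induction. For $h=0$, one draw suffices, since $N\le3$ and $E_0=\lambda$. For $h\ge1$, put $E=E_{h-1}$ and $R=E+\lambda+2$.

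First we choose a length. For $\eta\in\{0,\dots,\lfloor\log_2N\rfloor\}$, define
\[
\kappa'(\eta,P)=\min\bigl\{j\ge0 \bigm| |I_{R-j}|<2^{\eta+1}\text{ and }|I_{R+j}|\ge2^\eta\bigr\}.
\]
Both conditions hold for large $j$ and are preserved when $j$ increases. For neighbors $P,P'$ we have $I_{j-1}(P)\subseteq I_j(P')\subseteq I_{j+1}(P)$, so $\kappa'$ is a cost function. The set where $\kappa'\le j$ is given by $|I_{R-j}|/2<2^\eta\le|I_{R+j}|$. It is an interval containing $\lfloor\log_2|I_R|\rfloor$, so $\kappa'$ is unimodal. Its domain has at most $N_{h-1}$ elements. By induction, $2h-1$ draws find $\eta$ with $\kappa'(\eta,P)\le E$, that is,
\[
|I_{\lambda+2}|<2^{\eta+1}\qquad\text{and}\qquad|I_{R+E}|\ge2^\eta .
\]

Next cut $\{0,\dots,N-1\}$ into consecutive blocks of length $2^\eta$, the last possibly shorter. Draw a block, where the cost of a block is the least cost of its members. Some block has cost zero, and the interval $I_{\lambda+2}$ meets at most three blocks.

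The chosen block meets $I_\lambda\subseteq I_{R+E}$. The latter interval is too long to lie strictly between the endpoints of the block, so it contains one of them. Finally, draw an endpoint $z$ with cost $(\kappa(z,P)-R-E)^+$. The result satisfies $\kappa(z,P)\le R+E+\lambda=E_h$.
\end{proof}

Fix $\delta\in(0,1)$, and let $h$ be the least nonnegative integer with $n+1\le N_h$. By induction, $N_h$ exceeds a tower of $h$ twos, so $h\le\log^*n$. Set
\begin{equation}\label{eq:par}
\lambda=\left\lceil\frac{20m\,(h+1+\ln(m+1))}{\delta}\right\rceil,\quad w=2^{h+2}\lambda,\quad g=3mw,\quad k=mg .
\end{equation}
Then $k=O(m^3\log(2m)\,3^{\log^*n}/\delta)$.

The planning procedure has two stages. The first reserves seats where DA shows unreserved demand, and puts a quota on each college that becomes blocked. The second replaces these quotas by cutoffs.

\begin{mechanism}[planning]\label{mech:plan}
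Start with $u=0$ and $t_c=q_c=n$ for all $c$. Let $\mu$ be the least of $w,2w,4w,\dots$ that is at least $n$.

\medskip\noindent\textbf{Stage 1.} Repeat the following while $\mu\ge w$.
\begin{enumerate}
\item Set $q_c=\min\{n,u_c+2w\}$ for every $c$ blocked at $u$. Write $\gamma_c=D_c(t,q,P)-u_c$ for every $c$.
\item Make a draw with parameter $\mu$ among the unblocked colleges and one more candidate, \emph{stop}. College $c$ costs $(2\mu-\gamma_c)^+$. The cost of \emph{stop} is the maximum of $(\gamma_c-2\mu)^+$ over unblocked $c$, or zero if all colleges are blocked.
\item If \emph{stop} is drawn, halve $\mu$. If $c$ is drawn, raise $u_c$ one unit at a time, until it has risen by $\mu$ or $c$ is blocked at $u$.
\end{enumerate}

\noindent\textbf{Stage 2.} Take the colleges $c$ blocked at $u$ in a fixed order.
\begin{enumerate}
\item For $\tau\in\{0,\dots,n\}$, let $\varphi(\tau)$ be the value of $D_c(t,q,P)$ when $t_c$ is replaced by $\tau$ and $q_c$ by $n$.
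\item Give $\tau<n$ the cost $|\varphi(\tau)-u_c-w|$, and give $\tau=n$ the cost $(\varphi(n)-u_c-w)^+$. Use Lemma~\ref{lem:search} to find $\tau$ of cost at most $w$.
\item Set $t_c=\tau$ and $q_c=n$.
\end{enumerate}
Return $(t,u)$.
\end{mechanism}

\begin{lemma}\label{lem:slack}
For every profile and all random choices, Mechanism~\ref{mech:plan} is well defined and returns a plan of slack at most $g$. Apart from at most $m$ draws in total, Stage~1 makes at most $6m+1$ draws for each value of $\mu$.
\end{lemma}
\begin{proof}
All costs in the procedure are cost functions by Lemma~\ref{lem:da}(a). Write $D$ for the current value of $D(t,q,P)$. We show that $u\in F$ and $u\le D$ always hold, and that $|D|$ never rises.

In a draw of Stage~1, either some unblocked college has $\gamma_c\ge2\mu$ and costs zero, or \emph{stop} costs zero. If $c$ is drawn, then $\gamma_c\ge\mu$, so raising $u_c$ preserves $u\le D$. It preserves $u\in F$ by construction. A blocked college stays blocked, and its reservation never changes again. Quotas therefore only fall during this stage, and never below the reservations. By Lemma~\ref{lem:da}(b,c), lowering them preserves $u\le D$ and does not raise $|D|$.

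When \emph{stop} is drawn, unblocked colleges have $\gamma_c\le3\mu$, and blocked colleges have $\gamma_c\le2w\le3\mu$. Hence $|D|-|u|\le3m\mu$ at that moment. It follows that $|D|-|u|\le6m\mu$ whenever a new value of $\mu$ comes into use; for the first value, this follows from $\mu\ge n$. So each value of $\mu$ has at most $6m$ draws that raise $|u|$ by the full amount $\mu$, and one draw of \emph{stop}. Every other draw makes a college blocked, which happens at most $m$ times overall. Stage~1 thus ends, and it does so with $|D|-|u|\le3mw=g$.

Now consider college $c$ in Stage~2. At every profile, $\varphi(0)=0$ and $\varphi$ increases in steps of zero or one, by Lemma~\ref{lem:da}(b). The candidates of cost at most $j\ge0$ form the set
\[
\{\tau\mid\varphi(\tau)\le u_c+w+j\}\;\cap\;\bigl(\{\tau\mid\varphi(\tau)\ge u_c+w-j\}\cup\{n\}\bigr).
\]
This is the intersection of an initial segment and a final segment. It contains $n$ if $\varphi(n)\le u_c+w$. Otherwise, it contains some $\tau$ with $\varphi(\tau)=u_c+w$. So the cost is unimodal, and Lemma~\ref{lem:search} applies.

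The chosen $\tau$ satisfies $\varphi(\tau)\le\min\{n,u_c+2w\}$, which is the old quota of $c$. It also satisfies $\varphi(\tau)\ge u_c$. For $\tau<n$ this follows from its cost. For $\tau=n$ it holds because removing the quota of $c$ cannot lower $D_c$. By Lemma~\ref{lem:da}(c), restoring the old quota would not change the new vector $D$. The new vector is therefore the one obtained from the old parameters by lowering only $t_c$. By Lemma~\ref{lem:da}(b), no other coordinate falls and $|D|$ does not rise.

At the end all quotas equal $n$, so DA gives every student her target and $D=T$. Only blocked colleges have received cutoffs. Thus $(t,u)$ is a plan of slack at most $g$.
\end{proof}

The seed contains an independent order and threshold for each possible position, candidate set and parameter of a draw. Runs at different profiles use the same seed. We call a run of Mechanism~\ref{mech:plan} \emph{$i$-firm} if all its draws are.

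\begin{lemma}\label{lem:firm}
\begin{enumerate}
\item[(a)] If the run at $P$ is $i$-firm with $i\ge1$, then the run at every neighbor of $P$ returns the same plan and is $(i-1)$-firm.
\item[(b)] For every $P$, the run at $P$ is $2$-firm with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The results of past draws determine the state $(t,q,u,\mu)$, as well as the candidates, cost function and parameter of the next draw. Part (a) thus follows from Lemma~\ref{lem:draw}(a) by induction on the draws.

For (b), apply Lemma~\ref{lem:draw}(b) to each draw, conditionally on the earlier ones. Along any run, Lemma~\ref{lem:slack} shows that the resulting bounds for Stage~1 sum to at most
\[
5\ln(m+1)\left(\frac mw+\sum_{i\ge0}\frac{6m+1}{2^iw}\right)\le\frac{75m\ln(m+1)}{w}\le\frac{19m\ln(m+1)}{\lambda}.
\]
By Lemma~\ref{lem:search}, the bounds for Stage~2 sum to at most
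\[
\frac{5m(2h+1)\ln3}{\lambda}\le\frac{11m(h+1)}{\lambda}.
\]
By \eqref{eq:par}, the expected number of draws that are not $2$-firm is at most $\delta$.
\end{proof}

We can now define the two mechanisms.

\begin{mechanism}[PSD and C-PSD]
Sample a seed. \emph{PSD} computes a plan by Mechanism~\ref{mech:plan} at the reported profile $P$, and returns the matching $Y$ that Mechanism~\ref{mech:sd} produces from it.

Call student $s$ \emph{cleared} if the run of Mechanism~\ref{mech:plan} at $P^{-s}$, with the same seed, is $1$-firm. \emph{Cross-checked PSD (C-PSD)} returns $\{(s,c)\in Y\mid s\text{ is cleared}\}$.
\end{mechanism}
In C-PSD, all students take part in the computation of $Y$. The seats of those who are not cleared are withdrawn afterwards and are not reassigned.

The following theorems hold for every hereditary $F$, all college orders, every master-list and every $\delta\in(0,1)$, with $g$ and $k$ as in \eqref{eq:par}.

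\begin{theorem}\label{thm:psd}
For every seed and profile, the matching of PSD is feasible, weakly nonwasteful and ML-fair, and has at most $k$ envious students. At every profile, with probability at least $1-\delta$, the seed is such that no student can gain by misreporting.
\end{theorem}
\begin{proof}
The first claim combines Lemmas~\ref{lem:sd} and~\ref{lem:slack}. By Lemma~\ref{lem:firm}, with probability at least $1-\delta$ all neighbors of the profile produce the same plan. Under a fixed plan, the set of colleges from which a student chooses depends only on the lists of earlier students. Reporting truthfully gives her the best outcome available from this set.
\end{proof}

\begin{theorem}[main theorem]\label{thm:main}
C-PSD is always feasible and is universally strategyproof. At every profile, with probability at least $1-\delta$, its matching equals that of PSD. In that event it is weakly nonwasteful and ML-fair, and at most
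\[
k=O\bigl(m^3\log(2m)\,3^{\log^*n}/\delta\bigr)
\]
students have justified envy.
\end{theorem}
\begin{proof}
The output is a subset of the feasible matching $Y$, so it is feasible by heredity.

Fix a seed, a student $s$ and the lists of the others. Whether $s$ is cleared does not depend on her report. If she is not cleared, she is unmatched whatever she reports. If she is cleared, every report of hers gives a neighbor of $P^{-s}$, so by Lemma~\ref{lem:firm}(a) every report gives the same plan. She then chooses from a set that does not depend on her report, and she keeps her choice. Truthful reporting is optimal in both cases.

By Lemma~\ref{lem:firm}(b), the run at $P$ is $2$-firm with probability at least $1-\delta$. In that event, Lemma~\ref{lem:firm}(a) shows that the runs at all the profiles $P^{-s}$ are $1$-firm simultaneously. Every student is cleared, the output is $Y$, and Theorem~\ref{thm:psd} applies.
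\end{proof}

\begin{theorem}
Given a membership oracle for $F$ and a source of uniform random choices, PSD and C-PSD run in time polynomial in $n$, $m$ and $1/\delta$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:slack}, Stage~1 makes $O(m\log(2n))$ draws. Each needs one run of DA and $O(m+n)$ oracle calls. Stage~2 needs $n+1$ runs of DA per college. The costs in Lemma~\ref{lem:search} are then integers of size $O(n+w)$ and can be tabulated directly. Mechanism~\ref{mech:sd} makes at most $nm$ oracle calls, and cross-checking repeats the planning $n$ times. Each entry of the seed is sampled when first needed and then stored.
\end{proof}
Unlike MS-GDA, these mechanisms need no procedure for recognizing M$^\natural$-convex truncations of $F$.

A random master-list gives a second bound, with a better dependence on $m$. It also limits the expected envy of each individual student.

\begin{theorem}
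Let the master-list be uniformly random and independent of the seed. At every profile, the expected number of envious students under PSD is at most $g(1+\ln n)$. For each student, the expected number of peers toward whom she has justified envy is at most $g+m(g+1)$.
\end{theorem}
\begin{proof}
The plan does not depend on the master-list, so we condition on it. When $i$ students are waiting, the next one has a closed target with probability at most $g/i$, by Lemma~\ref{lem:sd}. Only such a student can be envious. Summing over $i$ proves the first claim.

Fix $s$. She can have justified envy toward a holder of $c$ only if $c$ is closed at her turn. In that case, at most $g$ other students with target $c$ come after her. The number of such students who come after her is uniform on a range of at least $\max\{1,T_c\}$ consecutive integers. So this event has probability at most $(g+1)/\max\{1,T_c\}$. The final vector satisfies $\nu\ge u$ and $|\nu|-|u|\le g$, and we have $u\le T$. The expected number of peers she envies is therefore at most
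\[
g+\sum_c u_c\,\frac{g+1}{\max\{1,T_c\}}\le g+m(g+1).\qedhere
\]
\end{proof}

\section{Worst-Case Evaluation}
Theorems~\ref{thm:dictator} and~\ref{thm:main} separate C-PSD from MS-GDA. For fixed $\delta$ and fixed even $m\ge6$, the worst-case number of envious students falls from $\Theta(n)$ to $O(3^{\log^*n})$, outside an event of probability at most $\delta$. We now compare our mechanisms with all randomized mechanisms.

Call a randomized mechanism \emph{$\delta$-truthful} if, at every profile and for every initial segment of a student's list, no misreport raises her probability of receiving a college of that segment by more than $\delta$. Both PSD and C-PSD are $\delta$-truthful. So is every mechanism that is strategyproof in the sense of stochastic dominance.

\begin{theorem}\label{thm:lower}
Let $k\ge0$ be any integer, let $n\ge4(k+1)$, and let $\delta\ge0$. There is a market with $n$ students, four colleges and hereditary constraints with the following property. If a $\delta$-truthful mechanism returns, at every profile, a weakly nonwasteful and ER-$k$ matching with probability at least $1-\delta$, then
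\[
\delta\ge\frac1{157(k+1)} .
\]
\end{theorem}
\begin{proof}
Use Example~\ref{ex:regions} with $r=2$ and $K=k+1$. Take disjoint groups $G$ and $H$ of $2K$ students each; all other students report empty lists. College $b_1$ ranks $G$ above $H$, and $b_2$ ranks $H$ above $G$. Call a matching \emph{good} if it is weakly nonwasteful and ER-$k$. At all profiles below, a good matching uses exactly one region. Let $p(P)$ be the probability that region~1 is used.

A \emph{move} changes the list of one student and satisfies two conditions. First, the old and new lists begin with the same set $B$ of colleges, possibly in different orders. Second, there is a region $j$ such that, in every good matching at either profile, she receives a college of $B$ exactly when region $j$ is used. By $\delta$-truthfulness in both directions, her probability of receiving a college of $B$ changes by at most $\delta$. Hence a move changes $p$ by at most $3\delta$.

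Start from the profile in which all of $G\cup H$ list only $a_1$. Split $H$ into two halves of size $K$. For each half $H'$ in turn, make the following changes, one student at a time.
\begin{enumerate}
\item Each member of $H'$ changes $a_1\to a_1b_1\to b_1a_1\to b_1a_2$. These are moves with $j=1$ and $B=\{a_1\}$, $\{a_1,b_1\}$ and $\{b_1\}$, respectively. For the last one, note that at most $K$ students list $b_1$. So if a good matching uses region~1, it gives $b_1$ to everybody who ranks it first.
\item Each member of $G$ changes $a_1\to a_1b_1\to b_1a_1$. These are moves with $j=1$ and $B=\{a_1\}$ and $\{a_1,b_1\}$, respectively.
\item Each member of $H'$ changes $b_1a_2\to a_2b_1\to a_2$. At these profiles no good matching gives $b_1$ to a member of $H'$, since at least $K+1$ members of $G$ would have justified envy toward her. So these are moves with $j=2$ and $B=\{b_1,a_2\}$ and $\{a_2\}$, respectively.
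\item Each member of $G$ changes $b_1a_1\to a_1b_1\to a_1$. These are moves as in item~2.
\end{enumerate}
Each half takes $3K+4K+2K+4K=13K$ moves. After $26K$ moves, $G$ lists only $a_1$ and $H$ lists only $a_2$. Exchanging the roles of the two groups and of the two regions gives $26K$ moves that reach the same profile from the one in which all of $G\cup H$ list only $a_2$.

When they all list only $a_1$, we have $p\ge1-\delta$. When they all list only $a_2$, we have $p=0$. Therefore $1-\delta\le52K\cdot3\delta$, which gives $\delta\ge1/(156K+1)\ge1/(157K)$.
\end{proof}

Adding colleges without seats extends the theorem to every $m\ge4$. Thus any guarantee like that of Theorem~\ref{thm:psd} or~\ref{thm:main} requires
\[
k+1\ge\min\{n/4,\;1/(157\delta)\}.
\]
For $1/n\le\delta\le1/314$, this gives $k\ge1/(314\delta)$. In this range and for fixed $m\ge4$, our bound is optimal up to a factor $O(3^{\log^*n})$.

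A polynomial dependence on $m$ is also necessary. Apply the proof with $K=1$ to a universally strategyproof mechanism. Let $\beta_0,\dots,\beta_{52}$ be the probabilities, along the path of profiles, that the matching is not both fair and weakly nonwasteful. The $i$-th move changes $p$ by at most $\beta_{i-1}+\beta_i$. So $2\sum_i\beta_i\ge1$, and the average of the $\beta_i$ is at least $1/106$.

Now let $m$ be divisible by four, and place $m/4$ copies of this four-student market side by side, with separate contracts and constraints. In each copy, choose a position on the path uniformly and independently. Conditioning on the other copies shows that each copy fails to be fair and weakly nonwasteful with probability at least $1/106$. Under a guarantee like that of Theorem~\ref{thm:main}, the expected number of failing copies is at most $k+\delta m/4$. Hence $k\ge(1/106-\delta)\,m/4$.

\section{Conclusions and Future Works}
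Under every hereditary constraint, C-PSD is feasible and universally strategyproof. With probability at least $1-\delta$, it is also weakly nonwasteful and ML-fair, and it leaves $O(m^3\log(2m)\,3^{\log^*n}/\delta)$ students envious. No lottery over deterministic, strategyproof and weakly nonwasteful mechanisms, MS-GDA included, has a sublinear guarantee of this kind. The dependence on $\delta$ cannot be improved in the range $1/n\le\delta\le1/314$.

Three questions remain open. The first is the right dependence on $m$, and whether the factor $3^{\log^*n}$ can be removed. The second is whether a small bound can also hold, with high probability, on the number of peers that every student envies. The third is whether strategyproofness in the sense of stochastic dominance allows weak nonwastefulness with certainty together with $o(n)$ envious students in expectation, for fixed $m$. Neither Theorem~\ref{thm:dictator} nor Theorem~\ref{thm:lower} excludes this.

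\end{document}
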